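# Composition of Stochastic Services for Projective LTLf Tasks: Polynomial or EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

We study for which LTLf tasks the optimal composition of stochastic services can avoid an exponential dependence on the number of services. We consider *projective* tasks, which ignore the auxiliary actions of the services, and we classify every fixed such task. If the task is unsatisfiable or its language has the form $B_1^*\cdots B_k^*$, each service can be optimized separately, in polynomial time. For every other projective task, maximizing the satisfaction probability is EXPTIME-complete, and so is minimizing the cost when success can be guaranteed. With $N$ services of boundedly many states, both problems then take time $2^{\Theta(N)}$, up to polynomial factors and unconditionally. The same lower bound holds for computing the choices of an optimal orchestrator. The proof combines the structure of subword-closed languages, interactive proofs, and martingales.

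## 1 Introduction

Service composition builds new behaviour by coordinating components that already exist. In the Roman Model [4], these components are finite-state services, and an orchestrator activates one of them at a time. The services share no variables, so only the specification connects them.

De Giacomo, Favorito and Silo [8] proposed a variant whose specification is a task in Linear Temporal Logic on finite traces (LTLf). For stochastic services, they ask for an orchestrator that maximizes the probability of success and, subject to this, minimizes the expected cost conditioned on success. Their technique builds the product of all services, and so is exponential in their number [8, Theorem 6]. They conjecture that the analogous bound for nondeterministic services is tight, and they leave lower bounds open.

A single hard task would say little about the scope for improvement. Tasks in process modelling are often very simple, such as "eventually $a$" or "never both $a$ and $b$", and one could hope to avoid the product for most of them.

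In this paper, we determine exactly when it can be avoided, for every fixed *projective* task. A task is projective if inserting or deleting auxiliary actions, which it does not mention, never changes its truth value. The community, including its auxiliary actions, is the input, and numbers are written in binary.

The only satisfiable projective tasks with a polynomial algorithm are the *phased* ones. These prescribe a sequence of possibly empty phases and a set of permitted actions for each. For every other satisfiable projective task:

- each of the two objectives is EXPTIME-complete on its own;
- time exponential in the number of services is necessary, both for the optimal values and for the optimal choices;
- there is no fully polynomial additive approximation of the values, unless P = PSPACE.

The difficulty is that such tasks may be too weak to synchronize anything. In our reduction, a whole computation is simulated by auxiliary actions, which the task never sees. The computation is then checked through the expected value of a single decision.

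Our results concern the dependence on the community. We make no claim about the dependence on the formula.

## 2 Preliminaries

**LTLf.** We use LTLf [9] over sequences of actions, with one action per instant. Atoms, next formulas and until formulas are false on the empty word $\varepsilon$.

**Stochastic services.** We follow [8]. A service has finitely many states, an initial state, and a set of final states. Each state–action pair has a rational distribution over successors and a positive rational cost. When we describe a service, every *unlisted* action leads to an absorbing non-final error state.

A *community* consists of $N$ services. Given the history, an *orchestrator* $\gamma$ chooses an action and a service to perform it. The other services keep their states. A history is *successful* if its action sequence satisfies the task and all services are in final states.

Let $\mathcal P(\gamma)$ be the probability that some prefix of the execution is successful. Let $\mathcal J(\gamma)$ be the expected cost up to the first success, conditioned on success, or $0$ if $\mathcal P(\gamma)=0$. An orchestrator is *optimal* if it maximizes $\mathcal P$ and, subject to this, minimizes $\mathcal J$. We write $\mathcal P^*$ and $\mathcal J^*$ for its values.

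**Lexicographic reachability.** Consider a finite Markov decision process (MDP) with rational transition probabilities $P$, positive rational costs $C$, and a target set. Let $p(s)$ be the maximum probability of reaching the target from $s$. Let $j(s)$ be the least conditional expected cost among the policies attaining $p(s)$, with $j(s)=0$ if $s$ is a target or $p(s)=0$.

**Fact 1** ([5, 17]; see also [8, Section 4.2]). *The functions $p$ and $j$, and a memoryless policy attaining them, are computable in polynomial time. For all $s,a$,*
$$p(s)\ge\sum_{s'}P(s'\mid s,a)\,p(s'),\tag{1}$$
*and whenever (1) is an equality,*
$$p(s)j(s)\le\sum_{s'}P(s'\mid s,a)\,p(s')\,\bigl(C(s,a)+j(s')\bigr).\tag{2}$$

**Subwords.** A language is *subword-closed* if it is closed under deleting letters.

**Fact 2** ([1]). *Every subword-closed language over a finite alphabet is a finite union of concatenations of factors of the forms $\{a,\varepsilon\}$ and $B^*$, where $a$ is a letter and $B$ is a set of letters.*

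**Interactive proofs.** A *verifier* for a language $H$ is a one-tape Turing machine whose branching steps are either fair coin tosses or choices of a prover. The prover sees all previous tosses. If $x\in H$, some prover makes the verifier accept surely. If $x\notin H$, it accepts with probability at most $1/2$ against every prover. Time and space bounds hold on all branches.

**Fact 3.** *On inputs of length $m$:*

*(a) every language in $\mathrm{DTIME}(2^{O(m)})$ has a verifier using space $O(m)$ and time $2^{O(m)}$;*

*(b) every language in PSPACE has a polynomial-time verifier.*

Part (b) is Shamir's theorem [16]. For (a), Goldwasser, Kalai and Rothblum [12] prove that every language in P has a public-coin interactive proof with perfect completeness, soundness error $1/2$, and a polynomial-time, logarithmic-space verifier. Apply this to the language padded to length $2^{O(m)}$, and simulate the input head with a counter.

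## 3 Composition of Stochastic Services for Phased Tasks

### 3.1 Fixed-Task Framework

Fix a formula $\varphi$ over a finite set $A_0$ of *task actions*. A community may use any number of further actions, which we call *auxiliary*.

The task is *projective* if there is a language $L\subseteq A_0^*$ such that a word satisfies $\varphi$ exactly when erasing its auxiliary actions gives a word of $L$. Any LTLf formula over $A_0$ yields a projective task if it is read while skipping auxiliary actions. A projective task is *phased* if
$$L=B_1^*\cdots B_k^*\qquad\text{for some }k\ge1\text{ and }B_1,\dots,B_k\subseteq A_0 .$$

**Problem 1** (Fixed-task composition). Given a community and a rational $t$, $\mathrm{Prob}(\varphi)$ asks whether $\mathcal P^*\ge t$, and $\mathrm{Cost}(\varphi)$ asks whether $\mathcal J^*\le t$.

Both problems are in EXPTIME: apply Fact 1 to the product of the services with a fixed deterministic automaton for $\varphi$. If each service has boundedly many states, this takes time $2^{O(N)}$ times a polynomial in the input size.

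### 3.2 Phased Tasks Solution Technique

Let $L=B_1^*\cdots B_k^*$. We (1) build an automaton that tracks the phase, (2) solve one MDP per service, and (3) merge the resulting policies.

**Step 1.** The automaton starts in phase $1$. A task action $a$ takes it from phase $l$ to the least $l'\ge l$ with $a\in B_{l'}$, or to a rejecting sink if there is none. Auxiliary actions leave the phase unchanged. All phases are accepting.

**Step 2.** For each service $i$, take its product with this automaton. The targets are the pairs consisting of a final state and a phase. Fact 1 gives functions $p_i,j_i$ and a local policy. Let $s_i^0$ be the initial state of the product.

**Step 3.** Among the services not yet at a target, activate one whose prescribed action results in the lowest phase. If some service reaches a state with $p_i=0$, continue arbitrarily.

**Theorem 1.** *For a fixed phased task, this orchestrator is optimal and is computable in polynomial time. Moreover, $\mathcal P^*=\prod_i p_i(s_i^0)$, and if this is positive, $\mathcal J^*=\sum_i j_i(s_i^0)$.*

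*Proof.* Take any orchestrator $\gamma$, and stop its execution at the time $\tau$ of first success. Let $s_i$ be the current state of the $i$-th product, whose automaton reads only the actions delegated to $i$. Since $L$ is subword-closed, every $s_i$ is a target at time $\tau$.

By (1), $Z_t=\prod_i p_i(s_i)$ is a supermartingale, and it equals $1$ after success. Hence the conditional probability of success at time $t$ is at most $Z_t$, and
$$\mathcal P(\gamma)\le\mathbb E Z_t\le Z_0.$$

Suppose $\mathcal P(\gamma)=Z_0>0$. Then $Z_t$ equals that conditional probability and is a martingale. So every action taken before $\tau$ while $Z_t>0$ satisfies (1) with equality.

Let $C_t$ be the cost paid up to time $t$. By (2), $Z_t\bigl(C_t+\sum_i j_i(s_i)\bigr)$ is a submartingale. Therefore
$$Z_0\sum_i j_i(s_i^0)\le\mathbb E\Bigl[\mathbf 1_{\tau<\infty}\Bigl(C_t+\sum_i j_i(s_i)\Bigr)\Bigr]\le Z_0\,\mathcal J(\gamma)+\Pr(t<\tau<\infty)\sum_i\max j_i .$$
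Letting $t\to\infty$ gives $\mathcal J(\gamma)\ge\sum_i j_i(s_i^0)$.

It remains to show that Step 3 attains both bounds. Sample the runs of the local policies independently in advance. With probability $Z_0$, all of them reach their targets. In that case Step 3 merges them in nondecreasing order of phase, so the task actions form a word of $L$. By independence, the conditional expected cost is $\sum_i j_i(s_i^0)$. ∎

## 4 Composition of Stochastic Services for Non-Phased Tasks

Throughout this section, $\varphi$ is a fixed projective task that is satisfiable and not phased.

### 4.1 Non-Phased Tasks Framework

We first identify the ways in which such a task can couple the services. Call a list of words *compatible* if some interleaving of them belongs to $L$.

**Lemma 1.** *One of the following holds.*

- ***Need:*** *there are compatible words $u,v$ with $u\notin L$.*
- ***Scarcity:*** *$L$ is subword-closed, and for some $v$ and $k\ge1$, $k$ copies of $v$ are compatible but $k+1$ copies are not.*
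- ***Conflict:*** *$L$ is subword-closed, and there are incompatible words $u,v\in L$ such that any number of copies of $u$ are compatible.*

*Proof.* Suppose deleting letters from a word of $L$ gives some $u\notin L$. Then Need holds, with $v$ the deleted letters.

So if all three cases fail, $L$ is subword-closed, any number of copies of a word of $L$ are compatible, and any two words of $L$ are compatible. We show that $L$ is then phased.

Write $L=I_1\cup\dots\cup I_r$ as in Fact 2. If no $I_l$ equals $L$, choose $w_l\in L\setminus I_l$ for each $l$. Repeated interleaving gives a word of $L$ that contains every $w_l$ as a subword. This word lies in some $I_l$, which is subword-closed, a contradiction.

Thus $L$ is a single concatenation, say with $e$ factors of the form $\{a,\varepsilon\}$. For $w\in L$, some interleaving of $e+1$ copies of $w$ lies in $L$, and one of these copies contributes no letter to those $e$ factors. Deleting the factors therefore leaves $L$ unchanged. So $L$ is phased, where $\{\varepsilon\}=\emptyset^*$. ∎

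All three cases will encode the same problem. A *stopping instance* consists of:

1. finite MDPs $1,\dots,n$, called *components*, whose actions are called *moves* and whose states without moves are called *terminal*;
2. a rational $\delta>0$ such that every move enters a terminal state with probability at least $\delta$;
3. rational weights $y_i(s)\in[0,1/n]$ on the states of each component $i$, preserved in expectation by every move;
4. a finite nonempty *menu* of rational pairs $(\alpha_d,\beta_d)\in[0,1]\times[\frac14,\frac12]$.

A deterministic *strategy* $\pi$ makes one move at a time and observes its outcome. Eventually it stops, chooses $d$, and pays $\alpha_d+\beta_dY$, where $Y$ is the sum of the current weights. The expected number of moves is at most $n/\delta$. We write $\mathrm{pay}(\pi)$ for the expected payment, and $\mathrm{val}=\inf_\pi\mathrm{pay}(\pi)$.

### 4.2 Non-Phased Tasks Reduction Technique

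We proceed as follows: (1) we express a verifier by rules that involve two variables each; (2) we make the variables independent and enforce the rules by random audits; (3) we turn the resulting game into a stopping instance; (4) we implement that instance with the task $\varphi$; (5) we obtain one community for each objective.

**Step 1.** Fix a verifier for $H$ and an input $x$, on which it uses at most $n-1$ cells and $T_0$ steps. Use one variable per cell, and a dummy variable with a single value.

A *rule* $(i,s,j,t,\mu)$, where $j\ne i$, redraws variable $i$ from the distribution $\mu$. It is *legal* when variable $i$ has value $s$ and variable $j$ has value $t$. The pair $(j,t)$ is its *guard*.

A cell holds a tape symbol $b$, or one of $\mathrm{head}(q,b)$, $\mathrm{out}(q,b,e)$, $\mathrm{in}(q,b,e)$, where $q$ is a control state and $e=\pm1$. The rules are as follows, for all tape symbols $b,b'$.

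| Variable | Old value | Guard | New value |
|---|---|---|---|
| $i$ | $\mathrm{head}(q,b)$ | dummy | $\mathrm{out}(q',b',e)$, following the verifier |
| $i+e$ | $b$ | $i$ holds $\mathrm{out}(q,b',e)$ | $\mathrm{in}(q,b,e)$ |
| $i$ | $\mathrm{out}(q,b',e)$ | $i+e$ holds $\mathrm{in}(q,b,e)$ | $b'$ |
| $i+e$ | $\mathrm{in}(q,b,e)$ | $i$ holds $b'$ | $\mathrm{head}(q,b)$ |

In the first row, each prover choice gives its own rule, while a coin toss gives one random rule. An accepting head has instead a dummy-guarded rule that leaves it unchanged. A rejecting head has no rule.

Starting from the encoding of the initial configuration, legal rules follow the four rows in order, and so simulate the verifier. Put $T=4T_0+1$. If $x\in H$, legal rules can surely be applied forever. Conversely, $T$ legal rules can be applied only if the simulated verifier accepts.

Call an initially legal rule *hopeless* if every prover that starts with it is accepted with probability at most $1/2$. If $x\notin H$, all initially legal rules are hopeless.

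**Step 2.** Number the variable–value pairs injectively by $\langle j,t\rangle\in\{1,\dots,R\}$, and set
$$U=nR+1,\qquad M=(n+1)U^2,\qquad z^*=U^2+U,\qquad\delta=\frac1{2T}.$$

For each integer $0\le z<M$, there is a rational distribution $\nu_z$ on $\{z-2M,\ z-M,\ z,\ z+M\}$ with mean $0$ and second moment $M^2$. Indeed, the mean-zero distribution on $\{z-M,z\}$ has second moment $z(M-z)\le M^2/4$. The one on $\{z-2M,z+M\}$ has second moment $(2M-z)(M+z)\ge2M^2$. We take the appropriate mixture.

The *live* states of component $i$ are the values of variable $i$. To *terminate with label $z$* is to enter a terminal state that is an integer drawn from $\nu_z$. A live state $s$ has the following moves.

- *Close:* terminate with label $0$.
- *Report:* terminate with label $U+\langle i,s\rangle$.
- *Attempt* a rule $(i,s,j,t,\mu)$, whether or not its guard holds. With probability $\delta$ the attempt is *audited*, and the component terminates with label $U^2-\langle j,t\rangle$. Otherwise its next state is drawn from $\mu$.

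Each component has a number of states bounded independently of $x$. When we speak of legality, a terminated component keeps its last live value.

Let $X_i$ be $0$ while component $i$ is live, and its terminal integer afterwards. Put $X=\sum_iX_i$. A strategy *wins* if it stops with all components terminal and $X\equiv z^*\pmod M$.

**Lemma 2.** *(a) If $x\in H$, some strategy wins almost surely.*

*(b) Let $h$ be a history without attempts, after which a strategy stops, or attempts an illegal or hopeless rule. Conditioned on $h$, the strategy loses with probability at least $\delta^2/4$.*

*Proof.* Suppose all components are terminal, after $n_a$ audits and $n_r$ reports. The sum of the labels is congruent to $X$ modulo $M$ and lies in $[0,M)$. It has the form $n_aU^2+n_rU+e$, where $|e|\le nR<U$ and $n_r<U$. So it equals $z^*$ exactly when $e=0$ and $n_a=n_r=1$. In other words, winning means that there is exactly one audit and exactly one report, and that the reported pair is the guard of the audited rule.

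(a) Attempt legal rules, following the successful prover, until the first audit. Then report the guard variable and close all remaining components.

(b) Toss the audit coins of successive attempts in advance. With probability at least $1-T\delta=1/2$, none of the first $T$ coins calls for an audit. Condition on this event.

As long as its attempts are legal, the strategy acts as a prover, whose private randomness comes from the draws from the $\nu_z$. By the hypothesis, it therefore makes $T$ initial legal attempts with probability at most $1/2$.

Now remove the conditioning. With probability at least $1/4$, there is a first history, with no audit so far, at which the strategy stops or attempts an illegal rule. If it stops, it loses.

Otherwise, with probability $\delta$, the illegal attempt is audited. Its guard $(j,t)$ is false and has not been reported. It can be reported only after a further attempt changes variable $j$. So the strategy loses if it makes no further attempt. If it does make one, that attempt causes a second audit with probability $\delta$. In total, it loses with probability at least $\delta^2/4$. ∎

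**Step 3.** The winning condition is periodic in $X$, whereas the best price on a menu is a concave function. We reconcile the two by adding a parabola, whose expectation does not depend on the labels.

Put $D=2nM$, so that $|X|\le D$, and define
$$g(X)=-X^2+\mathbf 1[X\not\equiv z^*\ (\mathrm{mod}\ M)].$$
The second differences of $g$ on the integers are at most $-2+2=0$. For integers $-D\le d<D$, let $\ell_d$ be the affine function that agrees with $g$ at $d$ and $d+1$. Then $g=\min_d\ell_d$ on the integers of $[-D,D]$. The slope of $\ell_d$ is at most $2D$ in absolute value, and $|\ell_d(-D)|\le5D^2$.

Set $y_i=(X_i+2M)/(2D)\in[0,1/n]$, so that $X=D(2Y-1)$. Every move preserves the weights in expectation, since every $\nu_z$ has mean $0$. With $\lambda=1/(32D^2)$, define the menu by
$$\alpha_d+\beta_dY=\tfrac12+\tfrac38Y+\lambda\,\ell_d\bigl(D(2Y-1)\bigr).$$
The bounds on $\ell_d$ give $\alpha_d\in[0,1]$ and $\beta_d\in[\frac14,\frac12]$, so this is a stopping instance. Put $V=\frac{11}{16}-\lambda nM^2$.

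**Lemma 3.** *Every strategy satisfies $\mathrm{pay}(\pi)\ge V+\lambda\Pr(\pi\text{ loses})$. If $x\in H$, then $\mathrm{val}=V$. If $x\notin H$, then $\mathrm{val}\ge V+\lambda\delta^2/4$.*

*Proof.* Let $n'$ be the number of terminal components. By the choice of the $\nu_z$, both $Y$ and $X^2-M^2n'$ are bounded martingales. When the strategy stops, we therefore have $\mathbb EY=1/2$ and $\mathbb EX^2=M^2\,\mathbb En'$. Hence
$$\mathrm{pay}(\pi)\ge\tfrac{11}{16}+\lambda\,\mathbb Eg(X)=V+\lambda\,\mathbb E\bigl[M^2(n-n')+\mathbf 1[X\not\equiv z^*]\bigr],$$
with equality if $\pi$ always chooses a cheapest $d$. The quantity in brackets is $0$ after a win and at least $1$ after a loss. The claims about $\mathrm{val}$ follow from Lemma 2, summing over $h$ in part (b). ∎

**Step 4.** Take any stopping instance and a rational $0<\eta\le1/5$. We build a *raw* community, in which costs may still be zero.

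A *$w$-tail* is a deterministic path that spells the word $w\in A_0^*$ at cost $0$. Its last state is final and has no listed actions. No other states are final. An *exit* $(w,c)$ is an action of cost $c$ that leads to the start of a $w$-tail. All listed actions outside tails are auxiliary. Thus success requires every service to traverse exactly one tail, and the words of these tails to be compatible.

Each component becomes a service, with its moves at cost $0$. A further service, the *selector*, has one initial action for each menu entry $d$. The rest depends on the case of Lemma 1.

*Conflict.* Every state $s$ of component $i$ has the exits $(u,0)$ and $(\varepsilon,\eta y_i(s))$. Selector action $d$ costs $\eta\alpha_d$. It leads to a $v$-tail with probability $\beta_d$, and to an $\varepsilon$-tail otherwise.

*Need and Scarcity.* Each of these $n+1$ services gets two new states, *hit* and *miss*. Define
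$$r_i(s)=\eta\bigl(1/n-y_i(s)\bigr),\qquad a_d=\eta\alpha_d-(1-\eta)\beta_d\in[-\tfrac12,0].$$
Every state $s$ of component $i$ has an action *try* of cost $r_i(s)$. It leads to hit with probability $r_i(s)$, and to miss otherwise. Selector action $d$ costs $1-\beta_d+a_d\in[0,\frac34]$. It leads to hit with probability $1-\beta_d$, and to miss otherwise. The exits and the remaining services are as follows.

| Case | Exits at component states and at miss | Exits at hit | Further services |
|---|---|---|---|
| Need | $(\varepsilon,0)$, $(v,2)$ | $(\varepsilon,0)$, $(v,0)$ | one $u$-tail |
| Scarcity | $(\varepsilon,2)$ | $(\varepsilon,2)$, $(v,0)$ | $k-1$ $v$-tails |

We end an execution at success or at the first error. One of these occurs almost surely. An execution contains $O(n)$ listed actions other than moves, and their total cost is at most $\Lambda=2n+3$. Its *score* $K$ is its cost if it succeeds, and $\Lambda$ otherwise.

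An orchestrator $\gamma$ *induces* a strategy $\pi_\gamma$, which simulates $\gamma$ as follows.

- It copies the moves of $\gamma$ and feeds their outcomes back to $\gamma$.
- It simulates exits, tail actions and tries internally, treating every try as a miss.
- It stops with $d$ when $\gamma$ uses selector action $d$. If $\gamma$ makes an error first, it stops with a fixed menu entry.

The choice of $\pi_\gamma$ after $t$ moves can be computed by running $\gamma$ for $O(t+n)$ steps.

Let $\theta$ be $0$ for Conflict, $1$ for Need, and $2n+1$ for Scarcity.

**Lemma 4.** *(a) For every strategy $\pi$, some orchestrator succeeds almost surely and has $\mathbb EK\le\theta+\eta\,\mathrm{pay}(\pi)+\eta^2$.*

*(b) Every orchestrator $\gamma$ has $\mathbb EK\ge\theta+\eta\,\mathrm{pay}(\pi_\gamma)$.*

*Proof.* Let $s_i$ denote the current component state of service $i$, or its last one if it has left the component. With this convention, $Y$ remains a bounded martingale under every orchestrator.

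**Conflict.** For (a), follow $\pi$, and then use the selector action it chooses. If the selector enters the $v$-tail, take all the $\varepsilon$-exits. Otherwise take all the $u$-exits. In both cases the tails are compatible and can be completed. The expected cost is $\eta\,\mathrm{pay}(\pi)$.

For (b), consider a history at which $\gamma$ uses selector action $d$. Whatever the outcome, $K\ge\eta\alpha_d$. If the outcome is $v$, subword closure excludes every $u$-exit from a successful execution. In that case $K\ge\eta\alpha_d+\eta Y_{\rm end}$, where $Y_{\rm end}$ is the final value of $Y$. This inequality also holds on failure.

By the martingale property, the conditional expectation of $K$ is therefore at least $\eta(\alpha_d+\beta_dY)$. If an error precedes the selector action, then $K=\Lambda$ exceeds this amount. Averaging over the histories gives (b).

**Need and Scarcity.** Let $Q$ be the cost of the tries and of the selector action, counted up to and including the first hit, plus $2$ if there is no hit. Then $Q\le3$, and
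$$K\ge Q+\theta-1.\tag{3}$$
On failure, this follows from $K=\Lambda$. Under Need, success requires at least one $v$-exit, which costs $2$ if there is no hit. Under Scarcity, success permits at most one $v$-exit, and all the other exits cost $2$.

Each try costs exactly its probability of hitting. The selector action costs its probability of hitting plus $a_d$. Up to the first hit, the expected sum of these probabilities is $\Pr(\text{some hit})$. Let $G$ be the event that the selector is used before any hit. Then
$$\mathbb EQ=1+\Pr(\text{no hit})+\mathbb E[a_d\mathbf 1_G].\tag{4}$$

Put $\Pi=\prod_i(1-r_i(s_i))$. Since $\sum_ir_i(s_i)=\eta(1-Y)$, we have $0\le\Pi-(1-\eta+\eta Y)\le\eta^2$. Consequently,
$$0\le a_d+\beta_d\Pi-\eta(\alpha_d+\beta_dY)\le\eta^2.\tag{5}$$

For (a), follow $\pi$, use its selector action, and then try the components in turn as long as there is no hit. The service that hits takes its $v$-exit. If none hits, one service takes a $v$-exit under Need, and none does under Scarcity. All the others take $\varepsilon$-exits.

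The tails are compatible, and (3) is an equality. Also, (4) gives $\mathbb EQ=1+\mathbb E_\pi[a_d+\beta_d\Pi]$. Now apply (5).

For (b), we must show that trying components early does not help. The quantity
$$\mathbf 1[\text{no try has hit}]\prod_{i\text{ not yet tried}}(1-r_i(s_i))$$
is a martingale, and it is bounded above by its first factor. Consider a history without hits, and let $f\in(0,1]$ be the product of the miss probabilities of the tries made so far. The martingale has value $\Pi/f$ there. So no later try hits with probability at least $\Pi/f$.

Each stopping history of $\pi_\gamma$, of probability $q$, corresponds to a history of $\gamma$ without hits, of probability $qf$. We bound its contribution to the last two terms of (4).

- If $\gamma$ next uses selector action $d$, the contribution is at least $qf(\beta_d\Pi/f+a_d)\ge q(\beta_d\Pi+a_d)$, since $a_d\le0$.
- If $\gamma$ next makes an error, the contribution is $qf\ge q\Pi\ge q(\beta_d\Pi+a_d)$.

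Almost all remaining executions have a hit before any selector action, and contribute $0$. Hence $\mathbb EQ\ge1+\mathbb E_{\pi_\gamma}[a_d+\beta_d\Pi]$. Together with (3) and (5), this gives (b). ∎

**Step 5.** We derive two communities with positive costs. They have the same states and actions as the raw one, and hence the same orchestrators.

- In $\mathcal C_J$, every cost is increased by $\eta^2/S$, where $S=n/\delta+O(n)$ bounds the expected length of a raw execution.
- In $\mathcal C_P$, all costs are $1$. A listed action of raw cost $c$ leads to the error state with probability $\xi c$, where $\xi=\eta^2/\Lambda^2$. Otherwise it behaves as before.

In $\mathcal C_J$, success can be guaranteed on every execution, by using the selector at once and then taking compatible exits. Define the estimate
$$\widehat{\mathrm{val}}=\frac{\mathcal J^*-\theta}{\eta}\ \text{ for }\mathcal C_J,\qquad\widehat{\mathrm{val}}=\frac{(1-\mathcal P^*)/\xi-\theta}{\eta}\ \text{ for }\mathcal C_P.$$

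**Lemma 5.** *For either community, $|\widehat{\mathrm{val}}-\mathrm{val}|\le2\eta$, and every optimal orchestrator $\gamma$ satisfies $\mathrm{pay}(\pi_\gamma)\le\mathrm{val}+3\eta$.*

*Proof.* Expectations of $K$ refer to the raw community. In $\mathcal C_J$, an orchestrator with $\mathcal P(\gamma)=1$ has $\mathbb EK\le\mathcal J(\gamma)\le\mathbb EK+\eta^2$.

In $\mathcal C_P$, the probability of a successful raw history with costs $c_1,c_2,\dots$ is multiplied by $\prod_t(1-\xi c_t)$. This factor lies between $1-\xi K$ and $1-\xi K+\xi^2\Lambda^2$. An unsuccessful history contributes $0\le1-\xi\Lambda$. So every orchestrator has
$$(1-\mathcal P(\gamma))/\xi\ge\mathbb EK-\eta^2.$$
If it succeeds almost surely in the raw community, it also has $(1-\mathcal P(\gamma))/\xi\le\mathbb EK$.

For either community and any optimal $\gamma$, Lemma 4 now gives
$$\mathrm{pay}(\pi_\gamma)-\eta\le\widehat{\mathrm{val}}\le\mathrm{val}+2\eta.$$
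Both claims follow, since $\mathrm{pay}(\pi_\gamma)\ge\mathrm{val}$. ∎

An *optimal choice function* fixes an optimal orchestrator for each community. It maps a community and a history to that orchestrator's next choice.

**Theorem 2.** *Let $\varphi$ be projective, satisfiable and not phased. The following hold even when the number of states of each service is bounded by a constant depending only on $\varphi$.*

1. *$\mathrm{Prob}(\varphi)$ is EXPTIME-hard, even with unit costs. $\mathrm{Cost}(\varphi)$ is EXPTIME-hard, even when success can be guaranteed.*
2. *Every optimal choice function is EXPTIME-hard under polynomial-time Turing reductions.*
3. *For some $c>0$, neither problem, nor any optimal choice function, is computable in time $2^{cN}$ times a polynomial in the input size.*
4. *Unless P = PSPACE, neither $\mathcal P^*$ nor $\mathcal J^*$ can be approximated within additive error $1/t$ in time polynomial in $t$ and the input size.*

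*Proof.* We use only finitely many fixed verifiers, which gives the bound on the number of states. The construction has $n+O(1)$ services. It takes time polynomial in $|x|$, $n$, $\log T$, and the bit length of $\eta$.

(1) By padding, there is an EXPTIME-complete language $H\in\mathrm{DTIME}(2^{O(m)})$. Use its verifier from Fact 3(a), and take $\eta=\lambda\delta^2/20$. By Lemmas 3 and 5,
$$x\in H\ \Rightarrow\ \widehat{\mathrm{val}}\le V+2\eta,\qquad x\notin H\ \Rightarrow\ \widehat{\mathrm{val}}\ge V+3\eta.$$
So membership in $H$ is a threshold question about $\mathcal J^*$ in $\mathcal C_J$, and also about $\mathcal P^*$ in $\mathcal C_P$.

(2) Use instead a verifier whose first step lets the prover announce whether $x\in H$. It then runs the verifier for $H$ or for its complement, accordingly. This is a verifier for the set of all words, so $\mathrm{val}=V$. The false announcement is hopeless.

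Take $\eta=4^{-n}\lambda\delta^2/20$, and let $\gamma$ be optimal. By Lemmas 3 and 5, $\pi_\gamma$ loses with probability less than $4^{-n}\delta^2/4$.

Run $\pi_\gamma$ until it stops or first attempts a rule, resolving each draw from a $\nu_z$ by a most likely outcome. There are at most $n$ such draws, so the resulting history has probability at least $4^{-n}$. By Lemma 2(b), the next choice must be the true announcement. Thus $O(n)$ queries about histories of length $O(n)$ decide whether $x\in H$.

(3) The time hierarchy theorem gives a language in $\mathrm{DTIME}(2^{2m})\setminus\mathrm{DTIME}(2^m)$. Apply the reductions of (1) and (2) to it. They run in polynomial time and produce $N\le c'm$ services, for some constant $c'$. An algorithm as in the statement, with $c=1/(2c')$, would decide the language in time $2^{m/2}m^{O(1)}$. This is a contradiction.

(4) Repeat (1) for a PSPACE-complete language, using Fact 3(b). Now $\delta,\lambda,\eta,\xi$ are all inverse polynomial. The two cases are separated by $\eta^2$ for $\mathcal J^*$, and by $\xi\eta^2$ for $\mathcal P^*$. ∎

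**Computational cost.** Theorems 1 and 2, with the upper bound of Section 3.1, give the classification.

**Theorem 3.** *Let $\varphi$ be a fixed projective LTLf task. If $\varphi$ is unsatisfiable or phased, then $\mathrm{Prob}(\varphi)$ and $\mathrm{Cost}(\varphi)$ are in P. Otherwise both are EXPTIME-complete.*

The criterion is decidable. If $L=B_1^*\cdots B_k^*$ with $k$ minimal, the languages $B_l^*\cdots B_k^*$ are distinct residuals of $L$. So $k$ is at most the size of the minimal automaton of $L$, and only finitely many products need to be checked.

## 5 Example

Consider garden bots, as in [8]. Let $a$ be spraying and $b$ be plucking. Moving and inspecting are auxiliary actions. The table applies Theorem 3 to standard DECLARE patterns [15].

| Task | Reason | Complexity |
|---|---|---|
| Never spray | $L=b^*$ | P |
| Never pluck after spraying | $L=b^*a^*$ | P |
| Eventually spray | Need, $u=\varepsilon$, $v=a$ | EXPTIME-complete |
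| Every spraying is eventually followed by plucking | Need, $u=a$, $v=b$ | EXPTIME-complete |
| Pluck only after some spraying | Need, $u=b$, $v=a$ | EXPTIME-complete |
| Spray at most once | Scarcity, $v=a$, $k=1$ | EXPTIME-complete |
| Never both spray and pluck | Conflict, $u=a$, $v=b$ | EXPTIME-complete |

The last task is the conjunction of "never pluck after spraying" and "never spray after plucking". Two tractable tasks can thus have an EXPTIME-complete conjunction.

A small instance shows the idea of Step 3. An *odd* inspection returns $\pm1$ with equal probability. An *even* inspection returns $\pm2$ with probability $1/8$ each, and $0$ otherwise. Both have mean $0$ and variance $1$.

Bot 1 performs one of the two, selected by a fair coin, and bot 2 may choose. Suppose the price is $-X^2+\mathbf 1[X\text{ is odd}]$, where $X$ is the sum of the results. Either fixed choice for bot 2 gives expected price $-3/2$. Matching the parity of bot 1's result gives $-2$. So the bots must coordinate, although neither can affect the other.

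## 6 Related Works

**Composition and planning.** Muscholl and Walukiewicz [14] prove EXPTIME-hardness for simulation-based composition in the Roman Model. Representing tape cells by services is standard and appears there, but in their setting a target service, which is part of the input, checks the computation. Probabilistic propositional planning is EXPTIME-complete [13], and the domain complexity of planning for temporal goals is studied in [3]. In those models an action can test several variables. A service can test only its own state, which is why we need Steps 2–4. The use of probabilistic proof systems to create gaps in stochastic optimization goes back to Condon, Feigenbaum, Lund and Shor [7].

**Fixed languages.** Amarilli and Paperman [2] ask whether given words have an interleaving in a fixed regular language. This corresponds to services that are single paths. They obtain partial classifications and conjecture a dichotomy. Their tractable cases include "eventually $a$" and "never both $a$ and $b$", so the boundary for stochastic optimization lies elsewhere.

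**Selection with costly information.** Our Need and Scarcity gadgets resemble Weitzman's search problem [19]. Identity (4) is an instance of the fair-charge accounting of Weber [18]. Index policies solve such problems when each alternative is a Markov chain [10]. Chawla, Christou, Harlev and Scully [6] give approximations when the alternatives are MDPs with martingale values. The strongest published lower bound that we know for selection problems of this kind is the NP-hardness result of Fu, Li and Liu [11]. These works do not classify temporal tasks, and the Conflict case does not involve selecting an alternative.

## 7 Discussion and Conclusion

For projective tasks, we have determined how far the exponential dependence on the number of stochastic services in [8] can be improved. It disappears for phased tasks. For every other satisfiable one, with services of boundedly many states, only the constant in the exponent can be improved. Dropping the cost objective does not help, and neither does assuming that success can be guaranteed.

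Projectivity cannot be removed from the criterion. The task "the first action is $a$" is not even subword-closed, yet it is tractable: enumerate the first delegation, and apply Theorem 1 to each outcome with the task *true*. We do not classify tasks that constrain auxiliary actions. We also leave open which non-phased tasks admit efficient approximation within a fixed additive error, since Theorem 2 excludes only fully polynomial schemes.
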